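\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\title{A necessary and sufficient condition for the existence of weak optimal controls for all bounded continuous path costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We determine which controlled diffusions have an optimal ordinary control, in the weak formulation, for every bounded continuous cost on the state path. The control set is compact, the drift and diffusion are Lipschitz in the state, and the diffusion may be controlled and degenerate. The criterion is a weakening of Filippov's convexity condition, imposed along relaxed trajectories. It holds exactly when every relaxed control can be replaced by an ordinary one with the same state law and no larger running cost. For nondegenerate noise and arbitrary initial states, it says that the Hamiltonian, minimized over the controls with a prescribed covariance, is convex in that covariance. The criterion also gives existence under closed constraints on the state law. For a scalar nondegenerate state with bounded Lipschitz data, it remains necessary when only Lipschitz path costs are considered.

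\section{Introduction}

A factory produces at a rate $u(t)\in[0,K]$ and faces a random demand rate $y(t)$. The demand and the stock $z(t)$ evolve by
\begin{equation}\label{factory}
dy(t)=b_0\,dt+\sigma_0\,dW^1(t),\qquad dz(t)=[u(t)-y(t)]\,dt+\sigma_1\,dW^2(t),
\end{equation}
where the last term accounts for random gains and losses in storage. Besides a running cost, the factory pays a charge that depends on the history of its stock. Yang \cite{Y} used such a model, with $\sigma_1=0$, to motivate costs that depend on the state at finitely many times, and derived a maximum principle for them. The last section of \cite{Y} approximates a Lipschitz functional of the whole path by these multi-time costs and stops at near optimality. This leaves a basic question: does the limiting problem have an optimal control at all?

We study this question for the state equation
\begin{equation}\label{state}
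dX(t)=b(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t),\qquad X(0)=x_0,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J_\Phi(u(\cdot))=E\Big[\int_0^T f(X(t),u(t))\,dt+\Phi(X)\Big].
\end{equation}
Here $b$ and $\sigma$ are Lipschitz in the state, and $\Phi$ is a function of the path. Controls take values in a compact set $U$, and the probability space is part of the control. Put $a=\sigma\sigma^{\rm T}$.

Two sufficient conditions for existence are classical. The first is Filippov's condition \cite{Fi} that the sets
\begin{equation}\label{filippov}
\{(b(x,u),a(x,u),r):u\in U,\ r\ge f(x,u)\}
\end{equation}
be convex; see Kushner \cite{Ku}, El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ}, and Haussmann and Lepeltier \cite{HL}. Conditions of this type are still the usual hypothesis for systems with memory, for instance in \cite{CPS}. The second is due to Davis \cite{Da}: no convexity is needed if $\sigma$ is invertible and uncontrolled. For Markovian costs and uniformly elliptic noise, the Bellman equation also allows one to dispense with convexity \cite{Kr1,Kr2}. In the other direction, Brunovsk\'y \cite{Br} showed that a convexity condition is necessary for lower closure of deterministic problems. We know of no corresponding characterization for diffusions with path costs. Counterexamples such as those of Wang and Zhang \cite{WZ} concern controls adapted to a given Brownian motion, and they do have optimal controls in the weak formulation.

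We give an exact criterion. Call a mixture of control values \emph{masked} if all its components have the same covariance and their drifts differ only in directions reached by that covariance. Filippov's condition asks that every mixture be replaceable, at no extra cost, by a single control value. Our condition asks that it be replaceable by a masked mixture. Theorem \ref{main} shows that the following are equivalent:
\begin{itemize}
\item every bounded continuous $\Phi$ has an optimal control;
\item our condition holds along every relaxed trajectory;
\item every relaxed control can be replaced by an ordinary one with the same state law and no larger running cost.
\end{itemize}
When $a$ is invertible, existence for all such $\Phi$ and all initial states is equivalent to the convexity, for every $x$ and $p$, of
\begin{equation}\label{kappa}
A\longmapsto\kappa(x,p,A):=\min\{f(x,u)+p\cdot b(x,u):u\in U,\ a(x,u)=A\},
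\end{equation}
where $\min\emptyset=+\infty$. For a scalar state with $a>0$ and bounded Lipschitz data, the same criterion is exact for the Lipschitz path costs considered in \cite{Y}. In particular, such a cost can fail to have an optimal control although the dynamics are linear, the control set is an interval and the noise is uniformly elliptic.

The main point is necessity. We derive it from Simons' inequality \cite{Si}, a tool from the theory surrounding James' weak compactness theorem. It shows that existence for continuous costs excludes a relaxation gap for semicontinuous costs, and semicontinuous costs can prescribe the quadratic variation of a path. For sufficiency we perturb an extreme law by a bounded martingale density, an idea that goes back to Jacod and Yor \cite{JY}. Our nonexistence results also apply to the Brownian-adapted controls of \cite{Y}. Our existence results are for the weak formulation only.

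Section 2 contains the setting, the main statements and examples. Sections 3 and 4 prove necessity and sufficiency. Section 5 treats constraints, and Section 6 treats Lipschitz costs.

\section{The optimal control problem}

Fix $T>0$ and let $\C=C([0,T];\R^m)$, with the supremum norm. The following assumption is in force throughout.

\begin{assumption}\label{ass1}
The set $U$ is a nonempty compact subset of a Euclidean space. The functions $b$, $\sigma$, $f$ are continuous on $\R^m\times U$, with values in $\R^m$, $\R^{m\times d}$, $\R$. The functions $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $u$, and $|f(x,u)|\le c(1+|x|^2)$.
\end{assumption}

An \emph{admissible control} consists of a filtered probability space, a Brownian motion $W$ for its filtration, and a progressive $U$-valued process $u(\cdot)$. It is \emph{optimal} if it minimizes \eqref{cost} among admissible controls. A \emph{mixture} is a probability measure $\nu$ on $U$. We write $g(x,\nu)=\int g(x,u)\,\nu(du)$ for $g=b,a,f$.

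We recall the relaxed problem. Let $\mathcal V$ be the compact space of measures $Q(dt,du)=dt\,Q_t(du)$ on $[0,T]\times U$, where each $Q_t$ is a mixture. Let $(X,Q)$ be the coordinates of $\C\times\mathcal V$, with their natural filtration. A \emph{rule} is a probability $P$ on this space under which
\[
M(t)=X(t)-x_0-\int_0^t b(X(s),Q_s)\,ds
\]
is a continuous martingale starting at $0$ with bracket $\int_0^t a(X(s),Q_s)\,ds$. The rule is \emph{ordinary} if $Q_t$ is a Dirac mass $dt\,dP$-a.e. Let $\cR$ be the set of rules and $\cR_0$ the Borel subset of ordinary rules. Put
\[
J_\Phi(P)=E^P\Big[\int_0^Tf(X(t),Q_t)\,dt+\Phi(X)\Big],
\]
so that $J_0$ is the running cost. We use three standard facts; see \cite{ENJ,HL}, and also \cite{DPT} for (R3).
\begin{itemize}
\item[(R1)] $\cR$ is nonempty, convex and weakly compact, and each moment of $\|X\|$ is bounded on $\cR$. Hence $J_\Phi$ is continuous on $\cR$ if $\Phi$ is continuous with polynomial growth.
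\item[(R2)] The ordinary rules are exactly the laws of $(X,dt\,\delta_{u(t)})$ for admissible controls.
\item[(R3)] For $\Phi\in C_b(\C)$ we have $\inf_{\cR_0}J_\Phi=\min_{\cR}J_\Phi$. This is also the infimum over controls adapted to the filtration of a given Brownian motion.
\end{itemize}

Let $\cM$ be the compact convex set of the laws of $X$ under rules. For $\mu\in\cM$ put
\[
I(\mu)=\min\{J_0(P):P\in\cR,\ P\circ X^{-1}=\mu\}.
\]
This function is convex and lower semicontinuous. A \emph{feedback for $\mu$} is a progressive mixture-valued map $q$ on $[0,T]\times\C$ such that the law of $(X,dt\,q_t(X))$ under $\mu$ is a rule.

Every rule $P$ with marginal $\mu$ gives a feedback, called its \emph{projection}. Indeed, disintegration over the progressive $\sigma$-field gives $q$ with
\begin{equation}\label{proj}
E^P\int_0^T\!\!\int_U g(t,X,u)\,Q_t(du)\,dt=E^\mu\int_0^T\!\!\int_U g(t,X,u)\,q_t(du)\,dt
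\end{equation}
for all nonnegative or integrable $g$ that are progressive in $(t,X)$. This identity preserves the martingale problem and the running cost. In particular $\mu$ has a feedback of cost $I(\mu)$. By uniqueness of the semimartingale decomposition, the processes
\begin{equation}\label{bars}
\bar b_t=b(X(t),q_t),\qquad \bar a_t=a(X(t),q_t)
\end{equation}
are the same $dt\,d\mu$-a.e.\ for all feedbacks for $\mu$. Conversely, every progressive $q$ with these means is a feedback for $\mu$.

\begin{definition}
A mixture $\nu$ is \emph{masked at $x$} if, for $\nu$-a.e.\ $u$,
\[
a(x,u)=a(x,\nu),\qquad b(x,u)-b(x,\nu)\in\Ran a(x,\nu).
\]
A mixture $\nu$ is \emph{replaceable at $x$} if some mixture $\nu'$, masked at $x$, satisfies
\begin{equation}\label{replace}
b(x,\nu')=b(x,\nu),\qquad a(x,\nu')=a(x,\nu),\qquad f(x,\nu')\le f(x,\nu).
\end{equation}
\end{definition}

Let $\Pi(A)$ be the orthogonal projection onto the kernel of a symmetric matrix $A$. Then $\nu$ is masked at $x$ exactly when
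\begin{equation}\label{masked}
\int_U\Big(|a(x,u)-a(x,\nu)|+\big|\Pi(a(x,\nu))\,[b(x,u)-b(x,\nu)]\big|\Big)\nu(du)=0,
\end{equation}
which is a Borel condition on $(x,\nu)$.

\begin{theorem}\label{main}
Let Assumption \ref{ass1} hold and fix $x_0$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\Phi\in C_b(\C)$ there is an optimal control.
\item[(b)] For every $\mu\in\cM$ and every feedback $q$ for $\mu$, the mixture $q_t$ is replaceable at $X(t)$, $dt\,d\mu$-a.e.
\item[(c)] For every rule there is an admissible control with the same law of $X$ and no larger running cost.
\end{itemize}
\end{theorem}

The implication (c)$\Rightarrow$(a) follows by applying (c) to a minimizer of $J_\Phi$ on $\cR$. The other two implications are Theorems \ref{nec} and \ref{suf}. Under a rank hypothesis, (b) becomes a condition on the coefficients alone.

\begin{theorem}\label{pointwise}
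Let Assumption \ref{ass1} hold.
\begin{itemize}
\item[(i)] Suppose that, for each mixture $\nu$, the rank of $a(x,\nu)$ does not depend on $x$. Then (a) holds for every $x_0$ if and only if every mixture is replaceable at every point.
\item[(ii)] Fix $x$. Suppose that $a(x,u)$ is invertible for all $u$, or that $b(x,\cdot)$ is constant. Then every mixture is replaceable at $x$ if and only if the function $\kappa(x,p,\cdot)$ in \eqref{kappa} is convex for every $p\in\R^m$.
\end{itemize}
\end{theorem}

The rank hypothesis holds if $a$ is everywhere invertible, and also if $\sigma$ does not depend on $x$. Before the proofs we illustrate the criterion.

\begin{example}
Dirac masses are masked, so Filippov's condition \eqref{filippov} implies (b). If $\sigma=\sigma(x)$ and $b(x,u)=b_0(x)+\sigma(x)\beta(x,u)$, then every mixture is masked. Thus both classical conditions are special cases of (b).

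In the production model \eqref{factory} with $\sigma_1\ne0$, every mixture is masked. Optimal controls then exist for every running cost allowed by Assumption \ref{ass1}. If $\sigma_1=0$, only Dirac masses are masked. In that case (a) holds for all initial states if and only if the running cost is convex in the production rate.
\end{example}

\begin{example}\label{portfolio}
Let $m=d=1$, $f=0$, $\theta\neq0$, $U=[\alpha,\beta]$ with $\alpha<\beta$, and
\[
dX(t)=u(t)\,[\theta\,dt+dW(t)].
\]
This is the wealth of an investor who holds the amount $u(t)$ in a risky asset. Filippov's condition fails for every such interval. We claim that (a) holds if and only if $\alpha=-\beta$.

If $\alpha=-\beta$, a mixture with second moment $s^2$ is replaced by the mixture on $\{-s,s\}$ with the same mean, which is masked. Conversely, $\nu=\frac12(\delta_\alpha+\delta_\beta)$ is determined by its first two moments, because $(u-\alpha)(\beta-u)\ge0$ on $U$. It is masked only if $\alpha^2=\beta^2$. We show in Section 6 that, for $\alpha\ne-\beta$, existence fails already for a bounded Lipschitz $\Phi$.
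\end{example}

\begin{example}
The rank hypothesis cannot simply be omitted. Let $dX=u\,dt+X\,dW$, $U=\{1,2\}$ and $f=0$. Every mixture is masked at $x\ne0$, whereas only Dirac masses are replaceable at $0$. By variation of constants, a relaxed trajectory is a positive process times a strictly increasing one. It vanishes at most once, so (b) holds for every $x_0$.
\end{example}

\section{Necessary conditions for existence}

\begin{theorem}\label{nec}
Under Assumption \ref{ass1}, (a) implies (b).
\end{theorem}

We use Simons' inequality \cite{Si} in the following form. Let $(g_n)$ be a uniformly bounded sequence of real functions on a set $B$. Suppose that $\sum_n\lambda_ng_n$ attains its supremum on $B$ whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
\begin{equation}\label{simons}
\sup_B\,\limsup_n g_n\ \ge\ \inf\Big\{\sup_Bg:\ g\in\conv\{g_1,g_2,\dots\}\Big\}.
\end{equation}

\begin{lemma}\label{nogap}
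If (a) holds, then $\inf_{\cR_0}J_\Psi=\min_{\cR}J_\Psi$ for every bounded lower semicontinuous $\Psi:\C\to\R$.
\end{lemma}

\begin{proof}
Choose uniformly bounded $\Phi_n\in C_b(\C)$ with $\Phi_n\uparrow\Psi$. Take $B=\cR_0$ and $g_n=-J_{\Phi_n}$. An infinite convex combination of the $g_n$ equals $-J_\Phi$ with $\Phi=\sum\lambda_n\Phi_n\in C_b(\C)$, so it attains its supremum by (a). By \eqref{simons}, monotone convergence and (R3),
\[
\inf_{\cR_0}J_\Psi\le\sup_{\Phi\in\conv\{\Phi_n\}}\inf_{\cR_0}J_\Phi
=\sup_{\Phi\in\conv\{\Phi_n\}}\min_{\cR}J_\Phi\le\min_{\cR}J_\Psi .
\]
The reverse inequality holds because $\cR_0\subset\cR$.
\end{proof}

The next lemma says that a path reveals its covariance, and also the part of its drift that lies outside the range of the covariance. The rule $P$ in it may be singular with respect to $\mu$.

\begin{lemma}\label{paths}
Let $q$ be a feedback for $\mu\in\cM$. Define $\bar a,\bar b$ on $[0,T]\times\C$ by \eqref{bars}, and put $\Pi_t=\Pi(\bar a_t)$. There is a Borel set $G\subset\C$ with $\mu(G)=1$ such that, for every $P\in\cR$, $P$-a.s.\ on $\{X\in G\}$,
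\[
a(X(t),Q_t)=\bar a_t(X),\qquad \Pi_t(X)\,[b(X(t),Q_t)-\bar b_t(X)]=0\qquad\text{for a.e.\ }t.
\]
\end{lemma}

\begin{proof}
Let $V^n(\omega)$ be the matrix quadratic variation of $\omega$ along the $n$th dyadic partition. Put
\[
\Pi^n_t=n\int_{(t-1/n)^+}^t\Pi_s\,ds,\qquad Y^n_t(\omega)=\Pi^n_t\,\omega(t)-\int_0^t\dot\Pi^n_s\,\omega(s)\,ds .
\]
For every path, $\Pi^n\to\Pi$ boundedly and a.e.\ in time. Under every rule, $Y^n=\int\Pi^n\,dX$. Hence, under every rule,
\[
V^n\to\int_0^\cdot a(X,Q)\,ds,\qquad Y^n\to\int_0^\cdot\Pi\,dX,
\]
uniformly in time, in probability. Under the rule defined by $(\mu,q)$ these limits are $\int\bar a\,ds$ and $\int\Pi\bar b\,ds$, because $\Pi\bar a\Pi=0$. Choose a subsequence along which both convergences hold $\mu$-a.s. Let $G$ be the set of paths on which this subsequence converges uniformly to $\int\bar a\,ds$ and $\int\Pi\bar b\,ds$.

Now let $P\in\cR$. Comparing limits, we get $\int a(X,Q)\,ds=\int\bar a\,ds$ and $\int\Pi\,dX=\int\Pi\bar b\,ds$, $P$-a.s.\ on $\{X\in G\}$. By the first identity, the martingale $\int\Pi\,dM$ has zero bracket on this event, so it vanishes there. The second identity then reads $\int\Pi\,b(X,Q)\,ds=\int\Pi\bar b\,ds$.
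\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Fix $\mu$ and $q$, and use the notation of Lemma \ref{paths}. Define
\[
\Theta(\omega,Q)=\int_{[0,T]\times U}\Big(|a(\omega(t),u)-\bar a_t(\omega)|
+\big|\Pi_t(\omega)[b(\omega(t),u)-\bar b_t(\omega)]\big|\Big)Q(dt,du).
\]

\emph{Step 1: closed sets.} By Lusin's theorem there are compact sets $K_1\subset K_2\subset\dots\subset G$, with $\mu(K_j)\to1$, on each of which $\omega\mapsto(\bar a,\bar b,\Pi)(\omega)$ is continuous into $L^1(0,T)$. The integrand of $\Theta$ then depends continuously on $\omega\in K_j$ as an element of $L^1(0,T;C(U))$. Elements of this space define continuous functions on $\mathcal V$, since all $Q\in\mathcal V$ have the same time marginal. Thus $\Theta$ is continuous on $K_j\times\mathcal V$, and
\[
F_j=\{(\omega,Q):\omega\in K_j,\ \Theta(\omega,Q)=0\}
\]
is closed. Lemma \ref{paths} gives
\begin{equation}\label{ordinary}
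P(F_j)=P(X\in K_j)\qquad\text{for all }P\in\cR_0 .
\end{equation}

\emph{Step 2: a minimax argument.} For $P\in\cR$, $\Phi\in C_b(\C)$ and $\lambda\ge0$ put
\[
\Lambda(P;\Phi,\lambda)=J_\Phi(P)-\int\Phi\,d\mu+\lambda\,[P(F_j^c)-\mu(K_j^c)].
\]
The function $\Psi=\Phi+\lambda1_{K_j^c}$ is bounded and lower semicontinuous. By \eqref{ordinary}, $\Lambda=J_\Psi-\int\Psi\,d\mu$ on $\cR_0$. Lemma \ref{nogap} therefore gives
\[
\min_{P\in\cR}\Lambda(P;\Phi,\lambda)\le\min_{\cR}J_\Psi-\int\Psi\,d\mu\le I(\mu).
\]
Now $\Lambda$ is affine and lower semicontinuous in $P$ on the compact convex set $\cR$, and affine in $(\Phi,\lambda)$. By the minimax theorem \cite{Fan}, there is $P_j\in\cR$ with $\Lambda(P_j;\Phi,\lambda)\le I(\mu)$ for all $\Phi$ and $\lambda$. This forces
\[
P_j\circ X^{-1}=\mu,\qquad P_j(F_j)\ge\mu(K_j),\qquad J_0(P_j)\le I(\mu).
\]
Thus $\Theta=0$ holds $P_j$-a.s.\ on $\{X\in K_j\}$, and so $P_j(F_i)=\mu(K_i)$ for $i\le j$. Let $P^*$ be a cluster point of $(P_j)$. It has marginal $\mu$ and running cost $I(\mu)$. Since $F_i$ is closed, $P^*(F_i)\ge\mu(K_i)$ for every $i$. Hence $\Theta=0$ holds $P^*$-a.s.

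\emph{Step 3: the pointwise conclusion.} Let $q^*$ be the projection of $P^*$. It has the means $\bar b,\bar a$, and \eqref{proj} applied to the integrand of $\Theta$ shows that $q^*_t$ is masked at $X(t)$ a.e. Consider the feedback equal to $q$ on $\{f(X,q)<f(X,q^*)\}$ and to $q^*$ elsewhere. It is a feedback for $\mu$, so its cost is at least $I(\mu)$, which is the cost of $q^*$. The set in question is therefore null. Thus $q^*_t$ satisfies \eqref{replace} with $\nu=q_t$, a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise}]
(i) If every mixture is replaceable at every point, then (b) holds, and (a) follows from Theorem \ref{suf} below. Conversely, fix $x_0$ and $\nu$. The martingale problem with coefficients $b(\cdot,\nu)$ and $a(\cdot,\nu)$ has a solution $\mu$ starting at $x_0$, and the constant $\nu$ is a feedback for it. By Theorem \ref{nec} and continuity of paths, there are points $x_j\to x_0$ at which $\nu$ is replaced by masked mixtures $\nu_j$. Along a subsequence, $\nu_j\to\nu'$. The rank hypothesis gives $\Pi(a(x_j,\nu))\to\Pi(a(x_0,\nu))$. We may therefore pass to the limit in \eqref{replace} and \eqref{masked}. Hence $\nu$ is replaceable at $x_0$.

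(ii) In both cases a mixture is masked as soon as $a(x,\cdot)$ is constant on its support. So $\nu$ is replaceable if and only if $(b(x,\nu),f(x,\nu))$ lies in
\[
\conv\{(b(x,u),f(x,u)):a(x,u)=a(x,\nu)\}+\{0\}\times[0,\infty).
\]
This set is empty or is the epigraph of a proper closed convex function. By conjugate duality, membership is equivalent to
\[
\kappa(x,p,a(x,\nu))\le f(x,\nu)+p\cdot b(x,\nu)\qquad\text{for all }p.
\]
These inequalities for two-point mixtures give the convexity of $\kappa(x,p,\cdot)$. Conversely, $\kappa$ is lower semicontinuous, and if it is convex in its last argument then Jensen's inequality gives them for every $\nu$.
\end{proof}

\section{Sufficient conditions for existence}

\begin{theorem}\label{suf}
Under Assumption \ref{ass1}, (b) implies (c).
\end{theorem}

The proof rests on the observation that a masked mixture with several drifts allows one to split the state law.

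\begin{lemma}\label{split}
Let $\mu\in\cM$ have a feedback $q$ of cost $I(\mu)$ such that $q_t$ is replaceable at $X(t)$ a.e. Then at least one of the following holds.
\begin{itemize}
\item[(1)] $\mu$ has a Dirac-valued feedback of cost $I(\mu)$.
\item[(2)] There are an infinite-dimensional subspace $\mathcal N\subset L^\infty(\mu)$ and a linear functional $\ell$ on $\mathcal N$ such that, for each $\xi\in\mathcal N$ and all sufficiently small $|\varepsilon|$,
\[
(1+\varepsilon\xi)\mu\in\cM,\qquad I((1+\varepsilon\xi)\mu)\le I(\mu)+\varepsilon\ell(\xi).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The triples $(x,\nu,\nu')$ for which $\nu'$ is masked at $x$ and \eqref{replace} holds form a Borel set. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} gives a universally measurable choice of $\nu'$. It agrees with a Borel map a.e.\ for the image of $dt\,d\mu$ under $(X(t),q_t)$. We may thus assume that $q_t$ is masked a.e.

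Put
\[
\beta_t(u)=b(X(t),u)-\bar b_t,\qquad \Sigma_t=\int_U\beta_t(u)\beta_t(u)^{\rm T}q_t(du).
\]
If $\Sigma=0$ a.e., then $q_t$ is carried by control values with drift $\bar b_t$ and covariance $\bar a_t$. One of these values costs at most $f(X(t),q_t)$. The same selection argument gives (1).

Suppose that $\Sigma$ is not a.e.\ zero. Since $q_t$ is masked, $\Ran\Sigma_t\subset\Ran\bar a_t$. Let $\bar a_t^+$ be the pseudoinverse, so that $\bar a_t\bar a_t^+\Sigma_t=\Sigma_t$. Let $M=X-x_0-\int\bar b\,ds$. To a progressive $\R^m$-valued process $\zeta$ we associate
\[
\gamma_t(u)=\zeta_t\cdot\beta_t(u),\qquad N_t=\int_0^t(\bar a_s^+\Sigma_s\zeta_s)\cdot dM(s).
\]
Choose infinitely many disjoint time intervals, on each of which $\Sigma$ is not a.e.\ zero. For the $j$th interval choose a coordinate vector $e$ such that $\Sigma e$ is not a.e.\ zero there. On that interval set
\[
\zeta^j_t=\frac{e}{1+|\bar a_t^+\Sigma_t|+\max_u|\beta_t(u)|}
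\]
until the associated $|N^j|$ reaches $1$, and set $\zeta^j=0$ at all other times. Then $\gamma^j$ and $N^j$ are bounded. The bracket of $N^j$ has density $(\Sigma\zeta^j)^{\rm T}\bar a^+\Sigma\zeta^j$, which is positive wherever $\Sigma\zeta^j\ne0$. Hence the $N^j_T$ are nonzero. They are orthogonal, because the intervals are disjoint. Let $\mathcal N$ be their linear span.

Let $\xi=N_T\in\mathcal N$, and let $\zeta,\gamma$ be the corresponding finite linear combinations. For small $|\varepsilon|$,
\[
\mu^\varepsilon=(1+\varepsilon N_T)\mu,\qquad
q^\varepsilon_t(du)=\Big(1+\frac{\varepsilon\gamma_t(u)}{1+\varepsilon N_t}\Big)q_t(du)
\]
are probability measures. By Girsanov's theorem, the drift of $X$ under $\mu^\varepsilon$ is
\[
\bar b_t+\frac{\varepsilon\,\Sigma_t\zeta_t}{1+\varepsilon N_t}=b(X(t),q^\varepsilon_t).
\]
Its covariance is still $\bar a_t$, and $\bar a_t=a(X(t),q^\varepsilon_t)$ because $q_t$ is masked. So $q^\varepsilon$ is a feedback for $\mu^\varepsilon$. Its running cost is
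\[
E^\mu\int_0^T\!\!\int_Uf(X(t),u)\,[1+\varepsilon N_t+\varepsilon\gamma_t(u)]\,q_t(du)\,dt=I(\mu)+\varepsilon\ell(\xi),
\]
with $\ell$ linear. This gives (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{suf}]
Fix $r_0>\max_{\cR}J_0$ and consider the compact convex metrizable set
\[
\mathcal E=\{(\mu,r):\mu\in\cM,\ I(\mu)\le r\le r_0\}.
\]
Let $(\mu,r)$ be an extreme point. By (b), Lemma \ref{split} applies to $\mu$. Suppose that (2) holds, and take $\xi\ne0$ in $\mathcal N$ and a small $\varepsilon>0$. If $r<r_0$, both points $((1\pm\varepsilon\xi)\mu,\,r\pm\varepsilon\ell(\xi))$ lie in $\mathcal E$. If $r=r_0$, both points $((1\pm\varepsilon\xi)\mu,\,r_0)$ do. Either case contradicts extremality. Thus (1) holds, and each extreme point $e=(\mu,r)$ admits an ordinary rule $P_e$ with marginal $\mu$ and $J_0(P_e)\le r$. By the Jankov--von Neumann theorem we can choose $e\mapsto P_e$ universally measurable.

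Now let $\mu\in\cM$ be arbitrary. By Choquet's theorem \cite{Ph}, $(\mu,I(\mu))$ is the barycenter of a probability $\pi$ carried by the extreme points of $\mathcal E$. The measure $P=\int P_e\,\pi(de)$ belongs to $\cR$, since $\cR$ is compact and convex. It is ordinary, because each $P_e$ is carried by the Borel set on which $Q_t$ is a Dirac mass for a.e.\ $t$. Its marginal is $\mu$, and $J_0(P)\le I(\mu)$. Now apply (R2).
\end{proof}

\begin{remark}
The control in (c) may need randomness that is not visible in the state. For $dX=u\,dt+dW$ and $U=\{-1,1\}$, (c) provides a drift with values $\pm1$ for which $X$ is a Brownian motion in its own filtration. This special case is the theorem of Prokaj, R\'asonyi and Schachermayer on hiding a constant drift \cite{PRS}.
\end{remark}

\section{Optimal control problem with state constraints}

Since (c) preserves the whole state law, it preserves every constraint on that law. With finitely many expectation constraints, such as the constraints $E\phi(X(t_i))\le\alpha_i$ of \cite{Y}, no extra randomness is needed.

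\begin{theorem}\label{constraints}
Let Assumption \ref{ass1} and one of the conditions (a)--(c) hold.
\begin{itemize}
\item[(i)] Let $F:\cM\to(-\infty,+\infty]$ be weakly lower semicontinuous and not identically $+\infty$. Then $J_0(u(\cdot))+F(\operatorname{Law}X)$ attains a finite minimum over admissible controls.
\item[(ii)] Let $\Phi,\phi_1,\dots,\phi_n$ be continuous on $\C$ with polynomial growth. Suppose that some rule satisfies
\begin{equation}\label{constr}
\underline\alpha_i\le E\phi_i(X)\le\overline\alpha_i,\qquad i=1,\dots,n,
\end{equation}
where the bounds may be infinite or equal. Then the minimum of $J_\Phi$ over the rules satisfying \eqref{constr} is attained by an admissible control of the form $u(t)=\hat u(t,X)$, with $\hat u$ progressive.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Minimize the lower semicontinuous function $J_0(P)+F(P\circ X^{-1})$ over $\cR$, and apply (c).

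(ii) The minimizers of $I(\mu)+\int\Phi\,d\mu$ over the laws $\mu\in\cM$ satisfying \eqref{constr} form a nonempty compact convex set. Let $\mu$ be an extreme point of this set, and apply Lemma \ref{split}. If (2) held, some nonzero $\xi\in\mathcal N$ would solve the $n+1$ linear equations
\[
\ell(\xi)+\int\xi\Phi\,d\mu=0,\qquad\int\xi\phi_i\,d\mu=0\quad(i=1,\dots,n).
\]
Both laws $(1\pm\varepsilon\xi)\mu$ would then be minimizers for small $\varepsilon$, which is impossible. So (1) holds, and (R2) gives the control.
\end{proof}

\begin{remark}
By allowing $F=+\infty$, part (i) covers arbitrary closed constraints on the state law. Examples are an expectation constraint at every time, or a prescribed joint law of $(X(t_1),\dots,X(t_n))$. The dimension count in (ii) follows Dubins \cite{Du}. Borkar and Ghosh \cite{BG} used extreme points for constrained Markovian control of diffusions.
\end{remark}

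\section{Lipschitz costs and near optimality}

The argument of Section 3 gives no modulus of continuity for a cost without an optimal control. We now construct Lipschitz costs directly. In addition to Assumption \ref{ass1} we need the following.

\begin{assumption}\label{ass2}
The functions $b,\sigma,f$ are bounded, and $f$ is Lipschitz in $x$, uniformly in $u$.
\end{assumption}

\begin{theorem}\label{lip}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and suppose that either
\begin{itemize}
\item[(i)] $m=1$ and $a(x,u)>0$ for all $(x,u)$; or
\item[(ii)] $m$ is arbitrary, $b=0$, and $\sigma$ and $f$ depend only on $u$.
\end{itemize}
Then an optimal control exists for every initial state and every bounded Lipschitz $\Phi$ if and only if $\kappa(x,p,\cdot)$ is convex for all $x$ and $p$.
\end{theorem}

Write $A:B=\operatorname{tr}(AB)$ for symmetric matrices, and $|A|^2=A:A$. For a $C^2$ function $v$ put
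\[
\cL^uv=b(\cdot,u)\cdot\nabla v+\tfrac12a(\cdot,u):\nabla^2v,\qquad
U_v(x)=\operatorname*{arg\,min}_{u\in U}\{f(x,u)+\cL^uv(x)\}.
\]

\begin{lemma}\label{sliding}
Let Assumptions \ref{ass1} and \ref{ass2} hold. Suppose that there are a symmetric matrix $A$ and a function $v$ near $x_0$, with Lipschitz second derivatives, such that
\begin{equation}\label{slide}
A\in\conv a(x,U_v(x))\ \text{ for all $x$ near $x_0$},\qquad A\notin a(x_0,U_v(x_0)).
\end{equation}
Then some bounded Lipschitz $\Phi$ has no optimal control from $x_0$.
\end{lemma}

\begin{proof}
After multiplying $v$ by a cutoff, we may assume that it has compact support and that \eqref{slide} holds on an open ball $O$ around $x_0$. For an admissible control let
\[
D(t)=\int_0^t[a(X(s),u(s))-A]\,ds .
\]
We build a series of multi-time costs that forces an optimal control to keep $D=0$ for a positive time, with positive probability.

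\emph{Step 1: estimating $D$ from finitely many observations.} Fix a smooth, compactly supported, symmetric matrix function $\psi$ with $\psi(y)=yy^{\rm T}$ for $|y|\le1$. For $n\ge1$ let $\eta_n=2^{-n}$, and let $(t^n_i)$ be a uniform partition of $[0,T]$ with mesh $h_n$. Put
\[
D^n_i(\omega)=\sum_{j<i}\psi\big(\omega(t^n_{j+1})-\omega(t^n_j)\big)-t^n_iA .
\]
We choose $h_n$ so small that, under every admissible control, with probability at least $1-2^{-n-1}$,
\begin{equation}\label{good}
|X(t)-X(t^n_i)|\le\eta_n,\qquad|D^n_i(X)-D(t)|\le\eta_n^2
\qquad\text{for all $i$ and }t\in[t^n_i,t^n_{i+1}].
\end{equation}
This is possible because the coefficients are bounded. Indeed, the first inequality fails with probability $O(h_n/\eta_n^4)$. When it holds, It\^o's formula gives
\[
D^n_i(X)-D(t^n_i)=\int_0^{t^n_i}\big(Y\,dX^{\rm T}+dX\,Y^{\rm T}\big),
\]
where $Y(t)=X(t)-X(t^n_j)$ on $[t^n_j,t^n_{j+1})$. The supremum of this integral has second moment $O(h_n)$, and $|D(t)-D(t^n_i)|=O(h_n)$. Consequently, the event $\Omega_0$ that \eqref{good} holds for all $n$ has probability at least $1/2$ under every admissible control.

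\emph{Step 2: the cost.} Define
\[
\Gamma^n_i=(|D^n_i|-\eta_n)^+D^n_i,\qquad
S^n(\omega)=\sum_i\Gamma^n_i(\omega):\psi\big(\omega(t^n_{i+1})-\omega(t^n_i)\big).
\]
For $t\in[t^n_i,t^n_{i+1})$, let $g^n(t,\omega,u)$ be the value at $x=\omega(t)$ of $\cL^u$ applied to the function $x\mapsto\Gamma^n_i(\omega):\psi(x-\omega(t^n_i))$. The functions $D^n_i$, $S^n$ and $g^n$ are bounded and Lipschitz in $\omega$, uniformly in $(i,t,u)$. Let $L_n\ge1$ bound their suprema and Lipschitz constants, and put $c_n=2^{-n}/L_n$. Set
\begin{align*}
\cH(t,\omega,u)&=f(\omega(t),u)+\cL^uv(\omega(t))+\sum_nc_ng^n(t,\omega,u),\\
\Phi(\omega)&=v(\omega(T))+\sum_nc_nS^n(\omega)-\int_0^T\min_{u\in U}\cH(t,\omega,u)\,dt .
\end{align*}
Both are bounded and Lipschitz in $\omega$. The function $\cH$ is continuous in $u$ and depends on $\omega$ only up to time $t$. By It\^o's formula, every admissible control satisfies
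\begin{equation}\label{verify}
J_\Phi(u(\cdot))=v(x_0)+E\int_0^T\Big[\cH(t,X,u(t))-\min_{u\in U}\cH(t,X,u)\Big]dt .
\end{equation}

The infimum of $J_\Phi$ equals $v(x_0)$. To see this, take a partition $(s_j)$ of mesh $\delta$. On $[s_j,s_{j+1})$ let $u(t)$ be a measurable minimizer of $\cH(t,X(\cdot\wedge s_j),\cdot)$, and solve \eqref{state} interval by interval. The integrand in \eqref{verify} is then at most $C\sup_{s_j\le s\le t}|X(s)-X(s_j)|$, whose expectation is $O(\sqrt\delta)$.

\emph{Step 3: the infimum is not attained.} Suppose that $u(\cdot)$ is optimal. By \eqref{verify}, almost surely $u(t)$ minimizes $\cH(t,X,\cdot)$ for a.e.\ $t$. Fix such an outcome in $\Omega_0$. Let $\tau>0$ be the exit time of $X$ from $O$, or $T$ if there is no exit.

For $t<\tau$, \eqref{slide} gives a mixture $\nu$ on $U_v(X(t))$ with $a(X(t),\nu)=A$. The $\nu$-average of $f+\cL^uv$ is at most its value at $u(t)$. The $\nu$-average of $\cH$ is at least its value at $u(t)$. Subtracting, we get for a.e.\ $t<\tau$
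\begin{equation}\label{mono}
\sum_nw_n\Big[D^n_i:\dot D(t)+2\,[b(X(t),u(t))-b(X(t),\nu)]\cdot D^n_i\,[X(t)-X(t^n_i)]\Big]\le0 .
\end{equation}
Here $i=i(n,t)$ is determined by $t\in[t^n_i,t^n_{i+1})$, and $w_n=c_n(|D^n_i|-\eta_n)^+$.

If $w_n>0$, then \eqref{good} gives $|D(t)|>\eta_n-\eta_n^2\ge\eta_n/2$. Therefore
\[
|D^n_i-D(t)|\le4|D(t)|^2,\qquad|D^n_i|\le2|D(t)|,\qquad|X(t)-X(t^n_i)|\le2|D(t)| .
\]
So every bracket in \eqref{mono} with $w_n>0$ is at least $D(t):\dot D(t)-C|D(t)|^2$, where $C$ does not depend on $n$ or $t$. If $D(t)\neq0$, then $w_n>0$ for all large $n$. It follows that $D:\dot D\le C|D|^2$ a.e.\ on $[0,\tau]$. Since $D(0)=0$, Gronwall's inequality gives $D=0$ on $[0,\tau]$.

By \eqref{good}, all the $w_n$ now vanish before $\tau$, and so do all the $g^n$. Hence, for a.e.\ $t<\tau$,
\[
u(t)\in U_v(X(t)),\qquad a(X(t),u(t))=A .
\]
Let $t\downarrow0$ along such times, with $u(t)\to u_0$. Then $u_0\in U_v(x_0)$ and $a(x_0,u_0)=A$, contrary to \eqref{slide}.
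\end{proof}

\begin{proof}[Proof of Theorem \ref{lip}]
Sufficiency follows from Theorem \ref{pointwise}. For necessity define, for symmetric $\Gamma$ and $B$,
\begin{align*}
h(x,p,\Gamma)&=\min_{u\in U}\big\{f(x,u)+p\cdot b(x,u)+\tfrac12\Gamma:a(x,u)\big\},\\
\hat\kappa(x,p,B)&=\sup_\Gamma\big\{h(x,p,\Gamma)-\tfrac12\Gamma:B\big\}.
\end{align*}
Then $\hat\kappa(x,p,\cdot)$ is the closed convex envelope of $\kappa(x,p,\cdot)$. Let $U^*=U^*(x,p,\Gamma)$ be the set of minimizers in $h$. We use two facts. First, if $\Gamma$ attains the supremum for $B$, then $B\in\conv a(x,U^*)$, because the superdifferential of $h$ in $\Gamma$ is $\frac12\conv a(x,U^*)$. Second,
\begin{equation}\label{touch}
\kappa(x,p,B)=h(x,p,\Gamma)-\tfrac12\Gamma:B=\hat\kappa(x,p,B)\qquad\text{for all }B\in a(x,U^*).
\end{equation}
Indeed, each term is at most the next one, and $\hat\kappa\le\kappa$.

(i) Suppose that $\kappa(x_0,p_0,\cdot)$ is not convex. Then $\hat\kappa(x_0,p_0,A)<\kappa(x_0,p_0,A)$ for some number $A$ lying strictly between two values of $a(x_0,\cdot)$. For $(x,p,B)$ near $(x_0,p_0,A)$, these two control values give $h(x,p,\Gamma)-\frac12\Gamma B\le C-c|\Gamma|$ with $c>0$. The supremum defining $\hat\kappa$ is thus attained in a fixed bounded interval, and $\hat\kappa$ is Lipschitz near $(x_0,p_0,A)$. Since $\kappa$ is jointly lower semicontinuous, there are a neighborhood $\mathcal O$ of $(x_0,p_0)$ and $\varepsilon>0$ such that $\hat\kappa$ is Lipschitz and $\hat\kappa<\kappa$ on $\mathcal O\times[A-\varepsilon,A+\varepsilon]$.

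For $(x,p)\in\mathcal O$ let $\Gamma(x,p)$ attain the supremum for $B=A$. Then $A\in\conv a(x,U^*)$, while $a(x,U^*)$ misses $[A-\varepsilon,A+\varepsilon]$ by \eqref{touch}. So the affine minorant $B\mapsto h-\frac12\Gamma B$ touches the convex function $\hat\kappa(x,p,\cdot)$ on both sides of this interval, and agrees with it on the interval. Hence
\[
\Gamma(x,p)=-\frac2\varepsilon\,\big[\hat\kappa(x,p,A+\varepsilon)-\hat\kappa(x,p,A)\big],
\]
which is Lipschitz on $\mathcal O$. Solve $v''(x)=\Gamma(x,v'(x))$ near $x_0$, with $v'(x_0)=p_0$. Then $v''$ is Lipschitz and \eqref{slide} holds. Apply Lemma \ref{sliding}.

(ii) Here $\kappa$ and $\hat\kappa$ depend only on $B$. If $\kappa$ is not convex, then $\hat\kappa<\kappa$ at some point of $\conv a(U)$. The function $\hat\kappa$ is continuous along segments in this set, and $\kappa$ is lower semicontinuous. So $\hat\kappa(A)<\kappa(A)$ for some $A$ in the relative interior of $\conv a(U)$. There $\hat\kappa$ has a subgradient, which means that some $\Gamma$ attains the supremum. By the two facts above, $v(x)=\frac12x^{\rm T}\Gamma x$ satisfies \eqref{slide}. Apply Lemma \ref{sliding} again.
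\end{proof}

\begin{example}\label{portfolio2}
In Example \ref{portfolio}, suppose that $\alpha+\beta\ne0$. Take $v(x)=-e^{kx}$ with $k=-2\theta/(\alpha+\beta)$. Then
\[
\cL^uv(x)=\tfrac12k^2e^{kx}\,u\,(\alpha+\beta-u),
\]
so $U_v(x)=\{\alpha,\beta\}$ for every $x$. Condition \eqref{slide} holds with $A=(\alpha^2+\beta^2)/2$. Hence some bounded Lipschitz path cost has no optimal control. By (R3), it has no optimal Brownian-adapted control either.
\end{example}

\begin{remark}
This example shows a limit of the multi-time approximation in \cite{Y}. Take $0<\alpha<\beta$, and evaluate $\Phi$ on the polygonal interpolation of the path at $n$ equally spaced times. The resulting cost functionals converge to $J_\Phi$, uniformly over controls. Each of these multi-time problems has an optimal control by classical theory, applied between consecutive observation times: the Bellman equation has a classical solution \cite{Kr2}, and a Borel minimizing feedback has a weak solution \cite[Section 2.6]{Kr1}. These controls are near optimal for $\Phi$, but there is no optimal control for them to approach.
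\end{remark}

Finally, nondegeneracy cannot be dropped from Theorem \ref{lip}(i). In particular, ``continuous'' cannot be replaced by ``Lipschitz'' in Theorem \ref{main}.

\begin{example}
Let $m=d=1$, $U=\{-1,1\}\times[0,1]$, $b=u_1$, $\sigma=u_2$ and $f=-\sqrt{u_2}$. A mixture $\nu$ with $a(\nu)>0$ is replaceable: keep the law of $u_1$, set $u_2=\sqrt{a(\nu)}$, and use Jensen's inequality. The symmetric mixture of $(1,0)$ and $(-1,0)$ is not replaceable. By Theorem \ref{pointwise}, existence fails for some bounded continuous cost and initial state.

Now let $\Phi$ be bounded with Lipschitz constant $L$, and let $\mu$ minimize $I(\mu)+\int\Phi\,d\mu$. Take a feedback of cost $I(\mu)$, and let $\rho$ be the $dt\,d\mu$-measure of $\{\bar a=0\}$. On this set change $u_2$ from $0$ to $\varepsilon$, and add $\varepsilon\int1_{\{\bar a=0\}}\,dW'$ to $X$, with an independent Brownian motion $W'$. This defines a rule, and the cost changes by at most $2L\varepsilon\sqrt T-\rho\sqrt\varepsilon$. Optimality forces $\rho=0$. Thus Lemma \ref{split} applies to every minimizing law, which is all that the proof of Theorem \ref{constraints}(ii) requires. Every bounded Lipschitz cost therefore has an optimal control.
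\end{example}

We have not determined the exact criterion for Lipschitz costs beyond the cases treated in this section.

\end{document}
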